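# Limits of Frame-Potential Sampling for Vectors and Tensors with Same-Sign Factor Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Liang, Zhou and Xie proved data-dependent approximation factors for minimizing the frame potential when each row of each factor matrix has entries of one sign. We determine how far such guarantees can be improved, assuming that NP has no deterministic quasi-polynomial-time algorithms. On this class, the best constant factor attainable in deterministic polynomial time is exactly $2$ for vectors and exactly $2^R$ for tensors of fixed order $R$. The lower bounds hold even for 0/1 matrices of full column rank. The answer changes when the rows also have equal norm. For $L$ sensors and $K\le L$ parameters, put $\beta=K/(K+L)$. We give an algorithm with factor $1+\beta+\frac43\beta^3$, and we exclude every factor below $1+\beta$ for each fixed dyadic rational value of $L/K$. The main tool is a family of binary vectors, built from Hermitian matrices over finite fields, that imitates mutually unbiased bases.

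## I. Introduction

A signal that follows a linear model with few parameters can be recovered from few of its entries by solving a linear inverse problem. The accuracy depends on which entries are measured. A common design rule is to select the rows of the factor matrices that have the smallest frame potential (FP). This is a combinatorial problem, so sampling methods are compared through their approximation factors.

For vectors, FrameSense [2] deletes rows greedily. It obtains a $1-1/e$ fraction of the optimal *decrease* in FP, which gives a data-dependent factor for the FP itself. Its authors recommend normalizing the rows first, and noise-aware variants were recently studied in [5].

For tensors, the greedy method was extended to Kronecker-structured samplers in [3]. Li, Liang, Zhou and Xie [1] proposed the faster FFW algorithm and analyzed it for non-orthogonal matrices in which each row has entries of one sign. Their factor for the FP of vectors is at least $N/L$, where $N$ is the number of rows. Their tensor bound contains remainder terms that are not quantified. The later method of [4] again has a guarantee for the decrease in FP. We know of no earlier hardness-of-approximation result for the class studied in [1].

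The closest lower bounds concern other problems. Spielman and Zhang [6] proved hardness for balancing outer products in operator norm, using vectors of mixed signs. Feige's set cover reduction [7] makes it hard to tell a partition from a family of nearly independent sets. Paccagnan and Gairing [8] proved tight bounds for congestion games, including the factor $2$ for sums of squared loads. The FP is also a sum of squared loads, with one load for each pair of columns. However, a row that uses two columns must also load their pair, and without negative entries these cross terms cannot cancel. Overcoming this restriction is the main difficulty here.

This paper has three results. All lower bounds use the hypothesis

$$\mathrm{NP}\not\subseteq \mathrm{DTIME}\big(2^{(\log n)^{O(1)}}\big).\tag{H}$$

It is stronger than $\mathrm P\ne\mathrm{NP}$ and follows from the Exponential Time Hypothesis.

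First, no factor below $2$ is attainable for vectors, even on binary matrices (Theorem 2). Standard rounding attains $2$ for arbitrary signs, so the sign condition alone does not lower the best factor. Second, for same-sign rows of equal norm, we locate the best factor within an interval of length $\frac43\beta^3$ (Theorems 3 and 4). Third, the best factor for same-sign tensors of fixed order $R$ is $2^R$ (Theorem 5).

**Table I. Approximation factors for the FP with same-sign rows**

| Setting | Bound in [1] | Attained here | Excluded under (H) |
|---|---|---|---|
| Vectors | data dependent, at least $N/L$ | $2$ | $2-\varepsilon$ |
| Vectors, equal norms | data dependent, at least $N/L$ | $1+\beta+\frac43\beta^3$ | $1+\beta-\varepsilon$ (fixed dyadic $L/K$) |
| Tensors of fixed order $R$ | contains remainder terms | $2^R$ | $2^R-\varepsilon$ |

## II. Problem Statements

We write $\otimes$ for the Kronecker product, $\|\cdot\|$ for the operator norm and $\preceq$ for the positive semidefinite order. Inputs are rational and algorithms are deterministic.

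Let $\mathbf\Psi\in\mathbb R^{N\times K}$ have rows $\boldsymbol u_1,\dots,\boldsymbol u_N$. For a set $\mathcal L$ of row indices, put

$$\mathbf T(\mathcal L)=\sum_{i\in\mathcal L}\boldsymbol u_i\boldsymbol u_i^T,\qquad F(\mathcal L)=\sum_{a,b}\mathbf T(\mathcal L)_{ab}^2=\sum_{i,j\in\mathcal L}\langle\boldsymbol u_i,\boldsymbol u_j\rangle^2 .$$

Given tall matrices $\mathbf\Psi_r\in\mathbb R^{N_r\times K_r}$ of full column rank, with potentials $F_r$, the sampling problem of [1], [3] is

$$\min\ \prod_{r=1}^R F_r(\mathcal L_r)\quad\text{s.t.}\quad\sum_{r=1}^R|\mathcal L_r|=L,\qquad|\mathcal L_r|\ge K_r .\tag{1}$$

Vectors correspond to $R=1$. Negating a row does not change $F$, so we take same-sign matrices to be nonnegative. All hard instances below also have non-orthogonal columns, and so satisfy the hypotheses of [1].

Let $F^\circ(\mathcal L)=\sum_{a\ne b}\mathbf T(\mathcal L)_{ab}^2$ be the off-diagonal part of $F$. For nonnegative matrices, $F^\circ$ is superadditive over disjoint sets of rows. For binary matrices,

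$$F^\circ(\mathcal L)=\sum_{i,j\in\mathcal L}n_{ij}(n_{ij}-1),\qquad n_{ij}=\langle\boldsymbol u_i,\boldsymbol u_j\rangle .\tag{2}$$

## III. Preliminaries

The matrix $\mathbf W$ with entries $W_{ij}=\langle\boldsymbol u_i,\boldsymbol u_j\rangle^2$ is positive semidefinite, being the Gram matrix of the $\boldsymbol u_i\boldsymbol u_i^T$. The multilinear extension of $F$ is

$$\widetilde F(\boldsymbol x)=\sum_iW_{ii}x_i+\sum_{i\ne j}W_{ij}x_ix_j=\boldsymbol x^T\mathbf W\boldsymbol x+\sum_iW_{ii}x_i(1-x_i).\tag{3}$$

The last sum is missing from the closed form in the December 2023 version of [1]. The correct expression also appears in [4].

Let $\mathcal P=\{\boldsymbol x\in[0,1]^N:\sum_i x_i=L\}$. Since $W_{ij}\ge0$, the function $\widetilde F$ is concave in each direction $\boldsymbol e_i-\boldsymbol e_j$. We can therefore shift mass between two fractional coordinates until one becomes integral, without increasing $\widetilde F$. Repeating this step is pipage rounding [10]. It turns any $\boldsymbol x\in\mathcal P$ into an $L$-set with potential at most $\widetilde F(\boldsymbol x)$.

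The following benchmark is a direct application of Skutella's convex relaxation technique [9].

**Theorem 1.** *For $R=1$ and arbitrary signs, Problem (1) has a polynomial-time algorithm with factor $2$.*

*Proof.* Minimize $\boldsymbol x^T\mathbf W\boldsymbol x+\sum_iW_{ii}x_i$ over $\mathcal P$. Rational convex quadratic programs can be solved exactly in polynomial time [19]. The objective dominates $\widetilde F$, and it is at most $2F(\mathcal L^*)$ at the indicator of an optimal set $\mathcal L^*$. Now apply pipage rounding. ∎

The lower bounds use three published results.

1. **Gap satisfiability [7].** There is a $\gamma>0$ with the following property. Among 3CNF formulas in which every variable occurs five times, it is NP-hard to distinguish satisfiable formulas (*yes-formulas*) from those in which every assignment violates at least a $\gamma$ fraction of the clauses (*no-formulas*).
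2. **Permutation routing [12], [13].** Every permutation of $\{0,1\}^\ell$ is a composition of $2\ell-1$ permutations, each of which alters only one fixed coordinate. They can be found in time polynomial in $2^\ell$.
3. **Parallel repetition [14], in the form of [15].** Suppose a two-prover game has answers of at most eight bits and value at most $1-\delta$. Then its $r$-fold parallel repetition has value at most $\exp(-c\delta^3r)$, where $c>0$ is absolute.

From now on, "polylogarithmic" and "quasi-polynomial" refer to the size of the formula.

## IV. Lower Bound for Sampling Vectors

We convert a formula into a game, the game into a problem of packing Boolean conjunctions, and the conjunctions into binary rows.

### A. The Construction

A *subcube game* is given by two partitions of a Boolean cube into subcubes, called cells. The verifier draws a uniform point $X$ and tells each prover the cell of its own partition that contains $X$. Acceptance depends on $X$ and the two answers. The use of routing to impose structure on a probabilistically checkable proof comes from [16], [17].

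**Lemma 1.** *For fixed $\eta>0$, a formula can be converted in quasi-polynomial time into a subcube game in which $X$ and the answers have polylogarithmic length. The value is $1$ for a yes-formula and at most $\eta$ for a no-formula.*

*Proof.* Let there be $n$ clauses, and choose $\ell$ with $4n\le2^\ell<8n$. Give each clause its own subcube of $\{0,1\}^\ell$ with free coordinates $J_0=\{1,2\}$, and place its three variable occurrences at distinct points of that subcube. Let $\pi$ permute the five occurrences of each variable cyclically and fix all other points.

Choose a power of two $P$ with $2\ell\le P<4\ell$. Write $\pi=\pi_{P-1}\circ\dots\circ\pi_0$, where $\pi_0$ is the identity and, for $s\ge1$, $\pi_s$ alters only the coordinate in a singleton $J_s$. Encode $\mathbb Z_P$ by a cyclic Gray code. Then $\mathbb Z_P\times\{0,1\}^\ell$ is a Boolean cube.

A *cell of stage $s$* is a set $\{s,s+1\}\times Q$, where $Q$ is a subcube with free coordinates $J_s$. It is a subcube with at most eight points. The cells of even stages form one partition, and those of odd stages form the other.

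Each prover assigns a bit to every point of its cell. The answer is *legal* if two conditions hold:

- The bits at $(s,u)$ and $(s+1,\pi_s(u))$ agree for all $u\in Q$.
- If $s=0$ and $Q$ holds a clause, the bits at its occurrences, read as values of the variables, satisfy it.

The verifier accepts when both answers are legal and agree at $X$.

The *track* of a variable is the orbit of its occurrences $(0,u)$ under $(s,u)\mapsto(s+1,\pi_s(u))$. It is a single cycle, and different tracks are disjoint. Writing a satisfying assignment along the tracks, and zero elsewhere, wins at every point.

Conversely, fix two strategies. If no point of a track is rejected, both provers give one common bit to the whole track. Assign that bit to the variable. Every clause whose variables all have such tracks is then satisfied. A rejected point lies on at most one track, so it affects at most five clauses. For a no-formula, at least $\gamma n/5$ of the fewer than $8Pn$ points are therefore rejected.

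The value is thus at most $1-\gamma/(40P)$. Repeat the game $O(P^3\log(1/\eta))$ times in parallel. Products of subcubes are subcubes, so the result is a subcube game. ∎

A *term system* has independent Boolean variables, each equal to $1$ with probability $1/2$ or $\theta$, where $1/\theta$ is a power of two. The variables are split into $h$ groups, each of size less than $m$. The system also has a list of *terms*. A term is a conjunction of literals using at most one variable from each group. For a set $\mathcal B$ of terms, let $g_{\mathcal B}$ be the number of its terms that are true.

The next lemma separates a near-partition from the behavior of a Poisson count, in the spirit of [7], [8].

**Lemma 2.** *For fixed $\delta>0$, a formula can be converted in quasi-polynomial time into a term system with $\theta$ constant and $h,\log m$ polylogarithmic, such that:*

*(a) for a yes-formula, some $\mathcal B$ has $\mathbb E g_{\mathcal B}\ge1$ and $\mathbb E g_{\mathcal B}^2\le1+\delta$;*

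*(b) for a no-formula, every $\mathcal B$ has $\mathbb E\{(g_{\mathcal B}-1)(g_{\mathcal B}-2)\}\ge1-\delta$.*

*Proof.* Let $d$ be a large power of two, depending only on $\delta$, and set

$$D=d^2,\qquad t=d^3,\qquad\theta=d^{-4},\qquad B=d\theta^{-t},\qquad\eta=(dtD^2B^2)^{-1}.$$

**The system.** Take $D$ provers, and let every pair play an independent copy of the game of Lemma 1. Let $X$ collect all the random bits. The questions to prover $j$ determine a subcube $C_j(X)$, and its $D-1$ answers form a *label* $b_j$. A tuple $(b_1,\dots,b_D)$ is *valid at $X$* if it wins all the games.

For every prover $j$ and label $b$, introduce a variable $z_{j,b}$ with mean $\theta$. The variables with the same $j$ form a group, and each bit of $X$ forms its own group. There are two kinds of basic terms:

- A *central term* is $\{X=X^0\}\wedge\bigwedge_j\{z_{j,b_j}=0\}$, for a point $X^0$ and a tuple valid at $X^0$.
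- A *side term* is $\{X\in C\}\wedge\{z_{j,b}=1\}$, for a prover $j$, one of its cells $C$, and any label $b$.

Take $t$ independent copies of all these variables. A term of the system is a conjunction of one basic term from each copy. The stated size bounds follow from Lemma 1.

**Proof of (a).** Fix winning strategies. In each copy, choose the central term that they prescribe at every $X^0$ and the side term that they prescribe for every $(j,C)$. Given $X$, the number of true chosen terms is $\max(1,Y)$, where $Y$ is binomial with parameters $D,\theta$. Moreover, $\max(1,Y)^2\le1+\frac32Y(Y-1)$.

Let $\mathcal B$ contain all conjunctions of chosen terms. Then $g_{\mathcal B}\ge1$ and

$$\mathbb Eg_{\mathcal B}^2\le\big(1+\tfrac32D^2\theta^2\big)^t\le e^{3/(2d)}.$$

**Proof of (b).** Write $g=g_{\mathcal B}$. We may assume $\mathbb E\{(g-1)(g-2)\}<1$. This gives $\mathbb Eg<3$ and $\mathbb Eg^2<8$.

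Condition on the strings $\mathbf X=(X^1,\dots,X^t)$ of all the copies. Call a term of $\mathcal B$ *active* if its conditions on $\mathbf X$ hold. An active term $i$ is true with a conditional probability $p_i$ satisfying

$$\theta^t\le p_i\le(1-\theta)^{Dt}\le e^{-d}.$$

Put $\mu=\sum_ip_i=\mathbb E\{g\mid\mathbf X\}$ and $\nu=\mathbb E\{g^2\mid\mathbf X\}$. For each of the variables $z$, let $\mu_0(z)$ and $\mu_1(z)$ be the sums of $p_i$ over the active terms requiring $z=0$ and $z=1$, respectively.

Two terms with no opposite literals are both true with probability at least $p_ip_{i'}$. Hence

$$\nu\ge\mu+\mu^2-e^{-d}\mu-2\sum_z\mu_0(z)\mu_1(z).\tag{4}$$

Call $z$ *contested* if $\mu_1(z)>0$. Call $\mathbf X$ *bad* if some active term has a central factor containing two contested variables. We claim that

$$\Pr\{\mathbf X\text{ is bad}\}\le4/d.\tag{5}$$

Fix a copy $c$, two provers $j\ne j'$, and the strings of the other copies. Let $\Lambda_j$ be the set of labels $b$ for which $z_{j,b}$ in copy $c$ is contested. A term can require this variable to be $1$ only through a side factor of prover $j$. Thus $\Lambda_j$ depends on $X^c$ only through $C_j(X^c)$, and likewise for $j'$.

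Let the two provers choose independent uniform labels from their lists, answering arbitrarily if a list is empty. After the randomness of the other pairs is fixed, this is a strategy for their own game. It therefore wins with probability at most $\eta$.

When $\mu\le d$, there are at most $B$ active terms, so both lists have size at most $B$. If in addition $(c,j,j')$ witnesses that $\mathbf X$ is bad, the lists contain two labels from a valid tuple. The provers then win with probability at least $B^{-2}$. A union bound gives

$$\Pr\{\mathbf X\text{ is bad},\ \mu\le d\}\le tD^2B^2\eta=1/d.$$

Markov's inequality gives $\Pr\{\mu>d\}\le3/d$, and (5) follows.

Now suppose that $\mathbf X$ is not bad. Each active term requires at most $t$ contested variables to be zero, so

$$\sum_{z\text{ contested}}\mu_0(z)^2\le\mu\sum_{z\text{ contested}}\mu_0(z)\le t\mu^2\le t\nu .$$

The functions $(z-\theta)/\sqrt{\theta(1-\theta)}$ are orthonormal. Let $\hat g(z)$ be the coefficients of $g$ along them, still conditionally on $\mathbf X$. Put $\theta'=\theta/(1-\theta)$. Direct calculation and Bessel's inequality give

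$$\mu_1(z)=\theta'\mu_0(z)+\sqrt{\theta'}\,\hat g(z),\qquad\sum_z\hat g(z)^2\le\nu .$$

Sum over the contested variables and apply Cauchy–Schwarz. Since $\theta't\le2/d$,

$$\sum_z\mu_0(z)\mu_1(z)\le\big(\theta't+\sqrt{\theta't}\big)\nu\le3\nu/\sqrt d .$$

Substituting in (4), we obtain

$$\mathbb E\{(g-1)(g-2)\mid\mathbf X\}=\nu-3\mu+2\ge1+(\mu-1)^2-e^{-d}\mu-6\nu/\sqrt d .$$

For bad $\mathbf X$ the left side is still nonnegative, because $g$ is an integer. Averaging over $\mathbf X$ yields

$$\mathbb E\{(g-1)(g-2)\}\ge1-4/d-3e^{-d}-48/\sqrt d .$$

Both (a) and (b) hold once $d$ is large. ∎

To turn terms into rows, we need binary vectors whose squared inner products imitate those of $m$ mutually unbiased bases. Exact nonnegative examples do not exist, but approximation in operator norm will suffice. The construction is inspired by net replacement in finite geometry [18], where different families of blocks cover the same pairs of points.

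Let $q\ge m$ be a power of two. For $b\in\mathbb F_{q^2}$, write $\bar b=b^q$. Fix $\mathcal M\subseteq\mathbb F_q$ of size $m$, and let $\mathcal Z=\mathbb F_q\times\mathbb F_{q^2}\times\mathbb F_{q^2}^2$, which has $q^7$ elements. For $s\in\mathcal M$ and $\zeta=(a,b,v)\in\mathcal Z$, define

$$\mathcal A_{s,\zeta}=\{(x,Hx+v):x\in\mathbb F_{q^2}^2\},\qquad H=\begin{pmatrix}a&\bar b\\ b&s\end{pmatrix}.$$

Each of these sets has $q^4$ points in a ground set of size $q^8$.

Define three matrices indexed by $\mathcal M\times\mathcal Z$. If two sets meet in $n$ points, the corresponding entry of $\mathbf V$ is $n^2/q^8$, and that of $\mathbf V^\circ$ is $n(n-1)/q^8$. The ideal matrix $\mathbf U$ has identity blocks for $s=s'$, and all entries of its other blocks equal $q^{-7}$.

**Lemma 3.** *Both $\|\mathbf V-\mathbf U\|$ and $\|\mathbf V^\circ-\mathbf U\|$ are at most $3m/q$.*

*Proof.* If the parameters of two sets differ by $(H,v)$, their entry in $\mathbf V$ is $q^{-4\operatorname{rank}H}$ when $v\in\operatorname{Im}H$, and zero otherwise. Each block of $\mathbf V-\mathbf U$ is therefore a convolution on the additive group $\mathcal Z$. Its norm is the largest modulus of its Fourier coefficients.

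Put $\sigma=s-s'$. For characters $\chi$ of $(a,b)$ and $\psi$ of $v$, the coefficient of the $(s,s')$ block of $\mathbf V$ is

$$\sum_{H:\,H_{22}=\sigma}\chi(a,b)\,q^{-2\operatorname{rank}H}\;\mathbf 1\{\psi\text{ is trivial on }\operatorname{Im}H\}.\tag{6}$$

Note that $\det H=a\sigma-b\bar b$.

Suppose that $\sigma=0$. The zero matrix contributes $1$. There are $q-1$ matrices of rank one and fewer than $q^3$ of rank two. So (6) is within $2/q$ of $1$, the coefficient of the identity.

Suppose that $\sigma\ne0$. The ideal block has coefficient $1$ at the trivial character and $0$ elsewhere. The rank is one exactly when $a=b\bar b/\sigma$, and the image is then the line spanned by $(\bar b,\sigma)^T$. These lines are distinct. A nontrivial $\psi$ is trivial on at most one of them, so in that case (6) has modulus at most $q^{-2}$.

For trivial $\psi$, (6) equals

$$q^{-4}\sum_{a,b}\chi(a,b)+(q^{-2}-q^{-4})\sum_b\chi(b\bar b/\sigma,b).$$

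If $\chi$ is trivial, this is $1+q^{-1}-q^{-2}$. Otherwise the first sum vanishes. Write $\chi(a,b)=\chi_0(a_0a+\bar b_0b+b_0\bar b)$, with $\chi_0$ a nontrivial character of $\mathbb F_q$. If $a_0=0$, the second sum also vanishes. If $a_0\ne0$, completing the square shows that its modulus is

$$\Big|\sum_b\chi_0(a_0b\bar b/\sigma)\Big|=|1-(q+1)|=q,$$

because $b\bar b$ takes every nonzero value of $\mathbb F_q$ exactly $q+1$ times.

Thus the diagonal blocks of $\mathbf V-\mathbf U$ have norm at most $2/q$, and the other blocks have norm at most $1/q$. It follows that $\|\mathbf V-\mathbf U\|\le(m+1)/q$.

Finally, every point lies in $mq^3$ sets. The symmetric nonnegative matrix $\mathbf V-\mathbf V^\circ$ therefore has row sums $q^4\cdot mq^3/q^8=m/q$, which bounds its norm. ∎

**Lemma 4.** *For fixed $0<\delta<1/10$, a formula can be converted in quasi-polynomial time into a binary matrix $\mathbf\Psi_0$ with $K_0=q^{8h}$ columns and $k=q^{4h}$ ones in every row. Here $h\ge1$, and $q\ge1/\delta$ is a power of two. With $L_0=q^{7h}$:*

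*(a) for a yes-formula, some $L_0$ rows have $F\le(1+3\delta)k^2L_0$;*

*(b) for a no-formula, every set $\mathcal S$ of rows has*

$$F^\circ(\mathcal S)\ge(1-\delta)k^2\big(3|\mathcal S|-(1+\delta)L_0\big).$$

*Proof.* Start with the system of Lemma 2. Let $q$ be the least power of two that is at least $\max(1/\theta,\,6mh/\delta)$, and put $\lambda=3m/q\le\delta/(2h)$.

Take independent uniform variables $\xi_{c,s}\in\mathcal Z$ for $1\le c\le h$ and $s\in\mathcal M$. Give each Boolean variable of group $c$ its own index $s$, leaving one index spare. Realize the Boolean variable as the indicator that $\xi_{c,s}$ lies in a fixed subset of $\mathcal Z$ of the required density.

Every term now has the form $\bigwedge_c\{\xi_{c,s_c}\in I_c\}$. If it uses no variable of group $c$, we take the spare index and $I_c=\mathcal Z$. Split the term into the disjoint *atoms* $\bigwedge_c\{\xi_{c,s_c}=\zeta_c\}$ with $\zeta_c\in I_c$. For each atom of each term, let $\mathbf\Psi_0$ have one row, namely the indicator of

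$$\mathcal A_{s_1,\zeta_1}\times\dots\times\mathcal A_{s_h,\zeta_h}.$$

The size is quasi-polynomial because $h\log q$ is polylogarithmic.

For a row set $\mathcal S$, let $\boldsymbol y\ge0$ be its multiplicity vector on $(\mathcal M\times\mathcal Z)^h$, and let $f$ count its true atoms. The matrix $\mathbf U$ is $q^7$ times the Gram matrix of the events $\{\xi_{1,s}=\zeta\}$. Hence $\mathbf U\succeq0$, and

$$|\mathcal S|=L_0\,\mathbb Ef,\qquad\boldsymbol y^T\mathbf U^{\otimes h}\boldsymbol y=L_0\,\mathbb Ef^2 .$$

Also $F(\mathcal S)=k^2\boldsymbol y^T\mathbf V^{\otimes h}\boldsymbol y$. By (2), $F^\circ(\mathcal S)\ge k^2\boldsymbol y^T(\mathbf V^\circ)^{\otimes h}\boldsymbol y$, since the right side counts only pairs of columns that differ in every factor.

Lemma 3 gives $0\preceq\mathbf V\preceq\mathbf U+\lambda\mathbf I$ and $0\preceq\mathbf U\preceq\mathbf V^\circ+\lambda\mathbf I$. These relations survive Kronecker powers. Moreover, *entrywise*,

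$$\mathbf U+\lambda\mathbf I\le(1+\lambda)\mathbf U,\qquad\mathbf V^\circ+\lambda\mathbf I\le(1+2\lambda)\mathbf V^\circ .$$

Since $\boldsymbol y\ge0$, the two kinds of comparison can be combined. Using $(1+\lambda)^h\le1+\delta$ and $(1+2\lambda)^{-h}\ge1-\delta$, we get

$$(1-\delta)k^2L_0\,\mathbb Ef^2\le F^\circ(\mathcal S)\le F(\mathcal S)\le(1+\delta)k^2L_0\,\mathbb Ef^2 .\tag{7}$$

For (a), take all atoms of the terms in Lemma 2(a). This gives at least $L_0$ rows, with $F\le(1+\delta)^2k^2L_0$. Discard the surplus rows.

For (b), the set $\mathcal S$ may contain only some atoms of a term. To handle this, generate each $\xi_{c,s}$ that represents a Boolean variable in two steps. First draw one uniform candidate from its fixed subset and one from the complement. Then let the Boolean variable choose between them.

Condition on all candidates and on the remaining $\xi_{c,s}$. Each term now has exactly one atom that can occur, and it occurs exactly when the term is true. So $f$ is conditionally equal to $g_{\mathcal B}$ for some $\mathcal B$. Averaging Lemma 2(b) gives $\mathbb Ef^2\ge3\,\mathbb Ef-1-\delta$. Substitute this in (7). ∎

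If $\mathbf\Psi_0$ has fewer than $L_0$ rows, then (a) already shows that the formula is a no-formula. We ignore this case below.

### B. Optimality of the Factor 2 for Vector Signals

**Theorem 2.** *Assume (H), and fix $\varepsilon>0$. No polynomial-time algorithm has factor $2-\varepsilon$ for Problem (1) with $R=1$. This holds even for binary matrices of full column rank with $L=K$.*

*Proof.* Append to $\mathbf\Psi_0$ the unit rows $\boldsymbol e_1,\dots,\boldsymbol e_{K_0-L_0}$ and the $K_0$ rows of $\mathbf 1\mathbf 1^T-\mathbf I$. The latter ensure full column rank. Set $L=K=K_0$, and recall that $K_0=k^2$.

For a yes-formula, choose the unit rows together with the set $\mathcal S$ of Lemma 4(a). The potential is at most

$$F(\mathcal S)+2kL_0+K_0\le(1+6\delta)k^2L_0 .$$

For a no-formula, consider any $L$ rows. If one of them belongs to $\mathbf 1\mathbf 1^T-\mathbf I$, then $F\ge(K_0-1)^2\ge2k^2L_0$. Otherwise at least $L_0$ of them belong to $\mathbf\Psi_0$, and Lemma 4(b) gives $F\ge(2-3\delta)k^2L_0$.

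For small $\delta$, the ratio $(2-3\delta)/(1+6\delta)$ exceeds $2-\varepsilon$. An algorithm with that factor would distinguish the two kinds of formula in quasi-polynomial time, contrary to (H). ∎

## V. Sampling Vectors with Normalized Rows

The matrices of Theorem 2 have rows of very different norms. We now treat nonnegative rows of equal norm, scaled to unit length. Put

$$\beta=\frac K{K+L}\le\frac12,\qquad\rho=\beta+\frac43\beta^3 .$$

### A. The Algorithm

Let $\omega_i$ be the largest squared entry of $\boldsymbol u_i$, and call one column attaining it the *peak* of row $i$. Rows with small $\omega_i$ force the optimum to be large. Rows with large $\omega_i$ can be rounded more accurately by clustering those that share a peak. Clustering to gain negative correlation is an idea from scheduling [11].

**Algorithm 1. Peak rounding.**

*Input:* a nonnegative matrix $\mathbf\Psi$ with unit rows, and $L\ge K$.

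1. Find $\boldsymbol x\in\mathcal P$ minimizing $\boldsymbol x^T\mathbf W\boldsymbol x-\rho\sum_i\omega_ix_i$.
2. Start with one cluster for each $i$ with $x_i>0$. While two clusters have the same peak and combined $\boldsymbol x$-mass at most $1$, merge them.
3. For each cluster in turn, move its whole mass to the member that gives the smallest $\widetilde F$.
4. Apply pipage rounding and return the resulting set $\mathcal L'$.

The numbers $W_{ij}$ and $\omega_i$ remain rational after scaling, so every step takes polynomial time.

### B. Near-optimality of Peak Rounding

**Theorem 3.** *For $R=1$ and same-sign rows of equal norm, Algorithm 1 returns a set with*

$$F(\mathcal L')\le\Big(1+\beta+\frac43\beta^3\Big)F(\mathcal L^*).$$

*In particular, its factor is at most $5/3$.*

*Proof.* Put $\Omega=\sum_{i\in\mathcal L^*}\omega_i$. The diagonal of $\mathbf T(\mathcal L^*)$ sums to $L$, so it contributes at least $L^2/K$ to $F$. Each row has $F^\circ(\{i\})=1-\sum_au_{ia}^4\ge1-\omega_i$. By superadditivity,

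$$F(\mathcal L^*)\ge L^2/K+L-\Omega=L/\beta-\Omega .\tag{8}$$

Consider a cluster $\mathcal C$ in Step 3. As a function of its coordinates, $\widetilde F$ is an affine function plus $\sum_{i\ne j\in\mathcal C}W_{ij}x_ix_j$. Move the mass to a random member, chosen with probability proportional to $x_i$. This preserves the affine part in expectation and removes the sum. The best member does at least as well. By (3),

$$F(\mathcal L')\le\boldsymbol x^T\mathbf W\boldsymbol x+L-\sum_{\mathcal C}\sum_{i,j\in\mathcal C}W_{ij}x_ix_j,$$

where $\boldsymbol x$ is the point found in Step 1.

Nonnegative rows with a common peak satisfy $W_{ij}\ge\omega_i\omega_j$. Therefore

$$\sum_{i,j\in\mathcal C}W_{ij}x_ix_j\ge\Big(\sum_{i\in\mathcal C}\omega_ix_i\Big)^2\ge\rho\sum_{i\in\mathcal C}\omega_ix_i-\frac{\rho^2}4 .$$

After Step 2, each peak has at most one cluster of mass at most $1/2$. So there are at most $2L+K\le3L$ clusters. Comparing $\boldsymbol x$ with the indicator of $\mathcal L^*$ in Step 1 gives

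$$F(\mathcal L')\le F(\mathcal L^*)-\rho\Omega+\big(1+\tfrac34\rho^2\big)L .$$

Since $\beta\le1/2$, we have $\rho\le\frac43\beta$, and hence $1+\frac34\rho^2\le1+\frac43\beta^2=\rho/\beta$. The excess over $F(\mathcal L^*)$ is thus at most $\rho(L/\beta-\Omega)$. By (8), this is at most $\rho F(\mathcal L^*)$. ∎

Only the cubic term in this factor can be improved.

**Theorem 4.** *Assume (H). Fix $\varepsilon>0$ and a dyadic rational $\kappa\ge1$. No polynomial-time algorithm has factor $1+\beta-\varepsilon$ for Problem (1) with $R=1$ and $L=\kappa K$. This holds even for binary matrices of full column rank whose rows have equal norm.*

*Proof.* Apply Lemma 4 with $\delta$ so small that $M=\kappa q^h$ is an integer at most $K_0$. Identify the columns of $\mathbf\Psi_0$ with the field $\mathbb K$ of order $K_0$, and fix $\mathcal J\subseteq\mathbb K$ of size $M$.

The new columns are the points $y\in\mathbb K^2$. For every $(j,v)\in\mathcal J\times\mathbb K$, include a copy of $\mathbf\Psi_0$ in which the old column $a$ is sent to the unique point with

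$$y_1+jy_2=v,\qquad y_1+(j+1)y_2=a .$$

The $MK_0$ copies lie on distinct lines, so two copies share at most one column. Set $K=K_0^2$ and $L=MK_0L_0=\kappa K$.

To ensure full column rank, number the new columns and append the indicators of the following sets: all $k$-subsets of $\{1,\dots,k+1\}$, and $\{1,\dots,k-1,a\}$ for every $a>k+1$. These rows span $\mathbb R^K$, and any two share at least $k-2$ columns. By (2), any $e$ of them have $F^\circ\ge e^2k^2/2\ge(1-\delta)(3e-5)k^2$.

For a yes-formula, select the set $\mathcal S$ of Lemma 4(a) in every copy. The off-diagonal contribution is exactly $MK_0F^\circ(\mathcal S)$. Put $\tau(a)=\mathbf T(\mathcal S)_{aa}$. The new diagonal entry at $y$ is

$$\sum_{j\in\mathcal J}\tau\big(y_1+(j+1)y_2\big).$$

For uniform $y$, the arguments of $\tau$ are uniform and pairwise independent, and the sum has mean $\kappa k$. The diagonal therefore contributes at most $K\kappa^2k^2+MK_0\sum_a\tau(a)^2$. Altogether,

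$$F\le\kappa k^2L+MK_0F(\mathcal S)\le(\kappa+1+3\delta)k^2L .$$

For a no-formula, take any $L$ rows. Their diagonal sums to $kL$, so it contributes at least $k^2L^2/K=\kappa k^2L$. Add Lemma 4(b) over all copies, together with the bound for the appended rows. Since $\delta L\ge5$,

$$F\ge\kappa k^2L+(1-\delta)k^2\big(3L-(1+\delta)L-5\big)\ge(\kappa+2-4\delta)k^2L .$$

As $\delta\to0$, the ratio of the two bounds tends to $(\kappa+2)/(\kappa+1)=1+\beta$. The conclusion follows as in Theorem 2. ∎

For example, under (H) the best factor for normalized same-sign rows lies between $3/2$ and $5/3$ when $L=K$. It lies between $1.2$ and $1.211$ when $L=4K$.

## VI. Sampling Tensors

For $R\ge2$, an algorithm must also divide the budget among the modes. This causes no loss beyond the product of the factors for the individual modes.

**Theorem 5.** *Problem (1) has a polynomial-time algorithm with factor $2^R$. If each factor matrix has same-sign rows of equal norm, the factor $(5/3)^R$ is attainable.*

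*Under (H), for fixed $R$ and $\varepsilon>0$, no polynomial-time algorithm has factor $2^R-\varepsilon$ on binary factor matrices. None has factor $(3/2)^R-\varepsilon$ on binary factor matrices with rows of equal norm.*

*Proof.* For every mode $r$ and every budget $l$ with $K_r\le l\le N_r$, compute a set by Theorem 1, or by Theorem 3 in the normalized case. Choose budgets summing to $L$ that minimize the product of the computed potentials. Dynamic programming over the modes and the budget used does this in polynomial time. The budgets of an optimal solution are among the candidates, which proves both upper bounds.

For the lower bounds, use the same $K$-column matrix in every mode and set $L=RK$. Take the matrix from Theorem 2, or from Theorem 4 with $\kappa=1$. The constraints force exactly $K$ rows in each mode, so the optimum is the $R$-th power of the vector optimum. The gaps tend to $2^R$ and $(3/2)^R$ as $\delta\to0$. ∎

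## VII. Conclusion

On the same-sign class of [1], the data-dependent guarantees for the frame potential can be replaced, at polynomial cost, by $2$ for vectors and $2^R$ for tensors of fixed order. Under (H), neither constant can be lowered, even for binary matrices. For normalized same-sign rows and a fixed dyadic ratio $L/K$, the best vector factor under (H) is $1+K/(K+L)$ up to a cubic term.

These results concern the frame potential and do not bound the mean square error. We leave open whether $\mathrm P\ne\mathrm{NP}$ suffices in place of (H), and whether the cubic term in Theorem 3 can be removed.
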